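\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\f}{\mathcal F}
\newcommand{\uc}{\underline c}
\newcommand{\eps}{\varepsilon}
\newcommand{\toop}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\tols}{\stackrel{\mathcal L-(s)}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}[prop]{Assumption}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[prop]{Example}
\newtheorem{rem}[prop]{Remark}

\begin{document}

\title{The Hayashi--Yoshida estimator with jumps\\ under arbitrary exogenous sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
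\maketitle

\begin{abstract}
We determine the asymptotic distribution of the Hayashi--Yoshida estimator for an It\^o semimartingale with jumps under every exogenous sampling scheme whose mesh tends to zero. This removes the moment and convergence conditions on the observation times from the central limit theorem of \citet{BV}. The exact order of the error is the Euclidean norm of the vector of durations. The studentized error is asymptotically normal if and only if the longest duration is negligible against this norm. For continuous, non-vanishing volatility we construct confidence intervals which are asymptotically exact uniformly over all schemes, in the normal and in the non-normal regime. For deterministic characteristics we prove a Berry--Esseen bound. Under Poisson sampling and with jumps of activity $\beta\in(1,2)$ it is of order $n^{\beta/2-1}\log n$, and this order is attained.\\[.2cm]
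{\it Keywords}: asynchronous observations, Berry--Esseen bound, co-jumps, heavy-tailed durations, quadratic covariation, stable convergence
\end{abstract}

\section{Introduction}\label{sec:1}

The joint risk of two assets over a trading day is commonly measured by the quadratic covariation
\[
[X^{(1)},X^{(2)}]_1=\int_0^1c^{12}_s\,ds+\sum_{s\le1}\Delta X^{(1)}_s\Delta X^{(2)}_s
\]
of their log-prices, where $c$ is the spot covariance matrix. For equidistant and synchronous data, the limit theory in the presence of jumps goes back to \citet{JP98} and \citet{J08}. Since different assets trade at different times, \citet{HY05} proposed to add up the products of all overlapping increments. They proved central limit theorems for continuous processes in \citet{HY08,HY11}.

The central limit theorem with jumps is due to \citet{BV}. \citet{MV} and \citet{M19} developed this line of work further and added bootstrap procedures for the limit laws. Other extensions concern noise \citep{K16} and observation times which depend on the process \citep{PM,VZ,G26}. For continuous processes with deterministic volatility, \citet{DY} give second-order expansions, and \citet{DjY} show that a single long gap governs the speed of the large deviations under Poisson sampling. Criteria for the asymptotic normality of quadratic variations of Gaussian sequences can be found in \citet{V15}.

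The distributional results for the estimator with jumps that we know of all require the sampling scheme to settle down. The mesh must decay at a prescribed speed, sums of squared durations must converge, and the pattern of observations around a typical time must have a limit law. Such conditions cannot be checked on the one scheme that has been observed. Those of \citet{BV} also exclude independent durations with a power tail of any index. Moreover, we are not aware of any result on the accuracy of the normal approximation when there are jumps.

We address both points. Let $\pi_n$ be the longest duration and $r_n^2$ the sum of all squared durations. Assuming only that $\pi_n\to0$, we show that the error is asymptotically distributed like an explicit polynomial of degree two in Gaussian variables. The volatility may be stochastic, show leverage and jump together with the price, and the jumps may have any activity. If the volatilities do not vanish, $r_n$ is the exact rate, and studentization gives a normal limit precisely when $\pi_n/r_n\to0$. If the volatility is also continuous, the approximating law can be estimated under every scheme. Finally, for characteristics which are independent of the driving noise, we bound the Kolmogorov distance to the normal law for each fixed scheme. A matching lower bound shows that the usual order $n^{-1/2}$ is lost when the jump activity exceeds one. Throughout, the observation times are independent of $X$; endogenous sampling is not treated.

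Section \ref{sec:2} introduces the model and recalls the known theorem. Section \ref{sec:3} contains the limit theory for arbitrary schemes, with renewal sampling as an example. Confidence intervals and the Berry--Esseen bound follow in Section \ref{sec:4}. All proofs are collected in the Appendix.

\section{The baseline case: asymptotically regular sampling}\label{sec:2}

Let $(\Omega^0,\f^0,(\f_t),\PP^0)$ be a filtered space with a two-dimensional Brownian motion $W$ and a Poisson random measure $\mu$ on $\R_+\times\R^2$ with compensator $\nu(ds,dz)=ds\,\lambda(dz)$. Recall that $W$ and $\mu$ are then independent. We consider the bivariate It\^o semimartingale
\begin{equation}\label{X}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+(\delta1_{\{|\delta|\le1\}})\star(\mu-\nu)_t+(\delta1_{\{|\delta|>1\}})\star\mu_t
\end{equation}
and put $c=\sigma\sigma^\top$ and $\uc=\inf_{s\le1}\min(c_s^{11},c_s^{22})$.

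\begin{ass}\label{coeff}
The process $b$ is progressively measurable and locally bounded, $\sigma$ is adapted and c\`adl\`ag, and $\delta$ is predictable with $|\delta(s,z)|\wedge1\le\gamma(z)$ for a function $\gamma$ with $\int\gamma^2d\lambda<\infty$.
\end{ass}

A \emph{scheme} is a pair of finite partitions of $(0,1]$ into intervals of the form $(s,t]$. The intervals of the first partition are denoted by $I$ and those of the second by $J$. We observe $X^{(1)}$ at the endpoints of the $I$ and $X^{(2)}$ at those of the $J$. The scheme at stage $n$ is defined on a space $(\Omega^1,\f^1,\PP^1)$, and $(\Omega,\f,\PP)$ is the product of the two spaces. Set
\[
\pi_n=\max_I|I|\vee\max_J|J|,\qquad r_n^2=\sum_I|I|^2+\sum_J|J|^2,
\]
so that $\pi_n^2\le r_n^2\le2\pi_n$. We write $Z(I)$ for the increment of a process $Z$ over $I$, and
\[
H_n(Z,Z')=\sum_{I,J}Z(I)Z'(J)1_{\{I\cap J\ne\emptyset\}},\qquad R_n(Z,Z')=H_n(Z,Z')-[Z,Z']_1 .
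\]
For a bivariate $Z$ we abbreviate $H_n(Z)=H_n(Z^{(1)},Z^{(2)})$, and likewise for $R_n$. Thus $H_n(X)$ is the Hayashi--Yoshida estimator and $R_n(X)$ is its error.

The main theorem of \citet{BV} states that $\sqrt nR_n(X)$ converges $\f^0$-stably in law to a mixed normal variable. It assumes that $b$, $\sigma$ and $\delta$ are continuous in time, that the jumps are bounded, and that
\begin{itemize}
\item[(B1)] $\E[\pi_n^q]=o(n^{-a})$ for all $q\ge1$ and $0<a<q$;
\item[(B2)] $n$ times the running sum of squared refresh time durations, and two similar functionals, converge to continuously differentiable functions;
\item[(B3)] five rescaled interval lengths around each of finitely many time points converge in law, in an integrated sense, with independent limits at distinct points.
\end{itemize}

\begin{rem}
Any other horizon can replace $1$. If the horizon is not an observation time, as in \citet{BV}, adding it to both grids changes the estimator by $O_\PP(\pi_n)$. This is negligible whenever $\pi_n/r_n\to0$, and at the scale $n^{-1/2}$ it is negligible under (B1).\qed
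\end{rem}

\section{Asymptotics for arbitrary sampling schemes}\label{sec:3}

Without (B1)--(B3) the error need not converge under any normalization. We therefore compare it with a variable that depends on $n$ as well. Let
\[
D=\bigcup_{I\cap J\neq\emptyset}I\times J,\qquad O_1(s)=\{u:(u,s)\in D\},\qquad O_2(s)=\{v:(s,v)\in D\}.
\]
Both $O_1(s)$ and $O_2(s)$ are intervals containing $s$. In the estimator, a jump of $X^{(1)}$ at time $s$ is multiplied by the increment of $X^{(2)}$ over $O_2(s)$, and vice versa. For $x\in\R^2$ define
\[
w_n(s,x)=x_1^2\int_{O_2(s)}c_u^{22}du+x_2^2\int_{O_1(s)}c_u^{11}du+2x_1x_2\int_{O_1(s)\cap O_2(s)}c_u^{12}du\ \ge0,
\]
and let $V_n=V_n^c+V_n^d$, where
\[
V_n^c=\int_0^1\Big(c_s^{11}\int_{O_2(s)}c_u^{22}du+c_s^{12}\int_{O_1(s)\cap O_2(s)}c_u^{12}du\Big)ds,\qquad V_n^d=\sum_{s\le1}w_n(s,\Delta X_s).
\]
On a product extension of $(\Omega,\f,\PP)$, for which we keep the symbols $\PP$ and $\E$, take a two-dimensional Brownian motion $W'$ and a standard normal variable $U$, independent of each other and of $\f$. Put
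\begin{equation}\label{Y}
C'_t=\int_0^t\sigma_s\,dW'_s,\qquad Y_n=R_n(C')+\sqrt{V_n^d}\;U,\qquad F_n(x)=\PP(Y_n\le x\,|\,\f).
\end{equation}
Given $\f$, the variable $Y_n$ is a centred Gaussian quadratic form plus an independent normal variable, and its variance is $V_n$.

\begin{theo}\label{main}
Suppose that Assumption \ref{coeff} holds and that $\pi_n\toop0$.
\begin{itemize}
\item[(i)] The sequences $R_n(X)/r_n$ and $V_n/r_n^2$ are tight. For every bounded $\f^0$-measurable $\Psi$,
\[
\sup_f\bigg|\E\Big[\Psi f\Big(\frac{R_n(X)}{r_n},\frac{\sqrt{V_n}}{r_n}\Big)-\Psi f\Big(\frac{Y_n}{r_n},\frac{\sqrt{V_n}}{r_n}\Big)\,\Big|\,\f^1\Big]\bigg|\toop0,
\]
where the supremum is over all $1$-Lipschitz functions $f:\R^2\to[-1,1]$.
\end{itemize}
If moreover $\uc>0$ almost surely, then the following holds.
\begin{itemize}
\item[(ii)] $F_n(R_n(X))$ converges $\f^0$-stably to a uniform variable on $[0,1]$ which is independent of $\f^0$. The rate $r_n$ is exact, that is, $\lim_{\eps\to0}\limsup_n\PP(|R_n(X)|\le\eps r_n)=0$.
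\item[(iii)] $R_n(X)/\sqrt{V_n}$ converges in law to $U$ if and only if $\pi_n/r_n\toop0$. The convergence is then $\f^0$-stable.
\end{itemize}
\end{theo}

The equivalence in (iii) holds for each fixed $X$ with $\uc>0$. Perfect correlation is allowed, so realized variance on an arbitrary grid is included. For deterministic normalizations we obtain a criterion which does not need $\uc>0$.

\begin{cor}\label{cor}
Suppose that Assumption \ref{coeff} holds. Let $a_n\to\infty$ be constants such that $a_nr_n$ is tight and $a_n\pi_n\toop0$. Then $a_nR_n(X)$ converges $\f^0$-stably if and only if $a_n^2V_n$ does. If the latter limit is $V$, the former is $\sqrt V\,U$, with $U$ independent of $V$ and $\f^0$.
\end{cor}

\begin{rem}
The theorem of \citet{BV} belongs to the case $a_n=\sqrt n$. Condition (B1) gives $n\pi_n^2\to0$ in probability. Every observation interval is covered by two consecutive refresh intervals, so (B2) makes $nr_n^2$ tight. Beyond that, (B2) and (B3) only serve to identify the limits of $nV_n^c$ and $nV_n^d$.\qed
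\end{rem}

\begin{exa}\label{renewal}
Let the two grids come from independent renewal processes, cut off at time $1$. The durations of component $l$ are distributed as $\tau_l/n$, where $\tau_l>0$. If $\E[\tau_l^2]<\infty$ for $l=1,2$, then $\pi_n=o_\PP(n^{-1/2})$ and $r_n$ is of order $n^{-1/2}$. Hence the normal limit in (iii) applies, although (B1) fails for every power tail.

Now let $\PP(\tau_l>x)\sim p_lx^{-\alpha}$ with $p_l>0$ and $1<\alpha<2$. There are still of the order of $n$ observations, but
\begin{equation}\label{heavy}
n^{1-1/\alpha}R_n(X)\tols\lim_{\eps\to0}\sum_{k:\,y_k>\eps}y_k\big(G_k^{(1)}G_k^{(2)}-c^{12}_{t_k}\big).
\end{equation}
Here $(t_k,y_k)$ are the points of a Poisson process on $[0,1]\times(0,\infty)$, independent of $\f^0$, with intensity $(p_1/\E[\tau_1]+p_2/\E[\tau_2])\,\alpha y^{-\alpha-1}dt\,dy$. Given these points and $\f^0$, the $G_k$ are independent with laws $N(0,c_{t_k})$. The limit is conditionally $\alpha$-stable given $\f^0$. The jumps of $X$ do not appear in it, because they miss the long intervals.\qed
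\end{exa}

\section{Inference and accuracy}\label{sec:4}

\subsection{Confidence intervals}

Since the scheme is observed, $F_n$ can be estimated by inserting estimates of $c$ and of the jumps into \eqref{Y}. Obtaining quantiles by simulation follows \citet{JT} and \citet{MV}. In contrast to the latter paper we do not resample durations, so we need no local homogeneity of the scheme. Jumps are found by thresholding as in \citet{Man}. They are removed from the volatility estimate by a median, a device used on single returns by \citet{ADS}.

Let $m=\lceil\pi_n^{-1/10}\rceil$ and $E_k=((k-1)/m^2,k/m^2]$ for $k=1,\dots,m^2$. Let $\Xi_k$ be the symmetric matrix with entries
\[
\Xi_k^{11}=\sum_{\max I\in E_k}X^{(1)}(I)^2,\quad\ \Xi_k^{22}=\sum_{\max J\in E_k}X^{(2)}(J)^2,\quad\ \Xi_k^{12}=\sum_{\max I\in E_k}\ \sum_{J:\,J\cap I\neq\emptyset}X^{(1)}(I)X^{(2)}(J).
\]
Divide the $E_k$ into $m$ groups of $m$ consecutive blocks. On each group, let $\hat c_s$ be the positive semidefinite part of the entrywise median of the matrices $m^2\Xi_k$ of that group.

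For a bivariate process $Z$ put
\[
\Theta(Z)_s=\big(Z^{(2)}(O_2(s)),\,Z^{(1)}(O_1(s))\big)^\top .
\]
This depends only on the increments $Z^{(1)}(I)$ and $Z^{(2)}(J)$. Let $\hat\Theta$ be obtained from $\Theta(X)$ by setting all observed increments of modulus at most $u_n=\pi_n^{1/4}$ to zero. Finally, let $\hat F_n$ and $\hat V_n$ be the $\f$-conditional distribution function and variance of
\[
R_n\Big(\int_0^\cdot\hat c_s^{1/2}dW'_s\Big)+\sqrt{\hat V_n^d}\;U,\qquad\text{where }\ \hat V_n^d=\int_0^1\hat\Theta_s^\top\hat c_s\hat\Theta_s\,ds .
\]
Both are functions of the data.

\begin{theo}\label{feas}
Suppose that Assumption \ref{coeff} holds, that $\sigma$ is continuous, that $\uc>0$ almost surely and that $\pi_n\toop0$. Then $\sup_x|\hat F_n(x)-F_n(x)|\toop0$ and $\hat V_n/V_n\toop1$. For $0<\alpha<1$, the interval
\[
\big\{x:\ \alpha/2\le\hat F_n(H_n(X)-x)\le1-\alpha/2\big\}
\]
has length $O_\PP(r_n)$ and covers $[X^{(1)},X^{(2)}]_1$ with probability tending to $1-\alpha$. The supremum of its coverage error over all deterministic schemes with mesh at most $\eps$ tends to zero with $\eps$.
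\end{theo}

\subsection{Speed of convergence}

We now quantify Theorem \ref{main}(iii). This needs a narrower model.

\begin{ass}\label{det}
The coefficients $b,\sigma,\delta$ are deterministic. For some $K_0\ge1$ and $\beta\in(0,2)$ we have $|b|,|\sigma|\le K_0$, $\uc\ge1/K_0$, $|\delta(s,z)|\le\gamma(z)\le1$, and $\lambda(\gamma>y)\le K_0y^{-\beta}$ for all $y>0$.
\end{ass}

Let $\Phi$ be the standard normal distribution function, and define
\[
\varrho_n=\frac{\big(\sum_I|I|^4+\sum_J|J|^4\big)^{1/2}}{r_n^2},\qquad
\psi_\beta(r)=\begin{cases}r,&\beta<1,\\ r\log^2(e/r),&\beta=1,\\ r^{2-\beta}\log(e/r),&\beta>1.\end{cases}
\]

\begin{theo}\label{BE}
For a deterministic scheme let $\mathcal K_n=\sup_x\big|\PP\big(R_n(X)\le x\sqrt{V_n}\big)-\Phi(x)\big|$.
\begin{itemize}
\item[(i)] Under Assumption \ref{det} there is a constant $K$, depending only on $K_0$ and $\beta$, such that for every scheme
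\[
\mathcal K_n\le K\big(\varrho_n+\psi_\beta(r_n)\big).
\]
\item[(ii)] Let $1<\beta<2$ and $X=W+M$, where $M^{(1)}$ and $M^{(2)}$ are independent symmetric pure jump L\'evy processes with L\'evy density $|x|^{-1-\beta}1_{\{|x|\le1\}}$. For every $K_1>0$ there is $\eps>0$ such that $\mathcal K_n\ge\eps\psi_\beta(r_n)$ for all schemes with $\varrho_n\le K_1r_n$ and $r_n\le\eps$.
\end{itemize}
\end{theo}

\begin{exa}
For equidistant grids, and with probability tending to one for independent Poisson grids with intensities proportional to $n$, both $r_n$ and $\varrho_n$ are of exact order $n^{-1/2}$. Conditionally on the scheme, the bound is then
\[
n^{-1/2}\quad(\beta<1),\qquad n^{-1/2}\log^2n\quad(\beta=1),\qquad n^{\beta/2-1}\log n\quad(\beta>1).
\]
The first order is attained by the equidistant realized variance of a Brownian motion, which is a scaled $\chi^2_n$ variable. The third is attained by (ii), logarithm included. We do not claim that the logarithm is optimal for $\beta=1$.\qed
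\end{exa}

\begin{rem}
The term $\psi_\beta$ comes from products of two jumps in overlapping intervals. The same products produce the logarithm in the rates of \citet{DJT} for pure jump processes. By conditioning, (i) extends to random coefficients which are independent of $(W,\mu)$ and obey the same bounds.

It does not extend to all adapted coefficients with these bounds. Take $X^{(1)}=X^{(2)}$ continuous and an equidistant grid. Let the volatility equal $1$, but switch it to $2$ at time $1/2$ if the error accumulated by then is negative. Along this sequence of models the studentized error has a limit law with non-zero mean.\qed
\end{rem}

\section*{Appendix}
\appendix

\section{Preliminaries and notation}\label{appA}

Constants are denoted by $K$, or by $K_q$ if they depend on $q$. We often drop the index $n$. By localization \citep[Lemma 4.4.9]{JP12} we may assume that $|b|,|\sigma|\le K$, $|\delta|\le\gamma\le K$ and $\int\gamma^2d\lambda\le K$. The properties $\uc>0$ and continuity of $\sigma$ can be kept: after the localizing time, freeze $\sigma$ if it is continuous and replace it by the identity matrix otherwise. As in \citet{J08} and \citet{BV}, we write
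\[
X=X_0+B(q)+C+N(q)+M(q),
\]
where $C=\int\sigma\,dW$, $N(q)=(\delta1_{\{\gamma>1/q\}})\star\mu$, $M(q)=(\delta1_{\{\gamma\le1/q\}})\star(\mu-\nu)$, and $B(q)=\int b^q_sds$ with $|b^q|\le K_q$. Put $e_q=\int_{\{\gamma\le1/q\}}\gamma^2d\lambda$, which tends to zero. Let $S_1<S_2<\dots$ be the jump times of the Poisson process $1_{\{\gamma>1/q\}}\star\mu$, whose rate is $\lambda_q=\lambda(\gamma>1/q)$. Sums over $p$ run over $S_p\le1$, and $V^d(q)=\sum_pw(S_p,\Delta X_{S_p})$.

Let $\ell(s)=|O_1(s)|+|O_2(s)|$. Note that $O_l(s)\subset[s-2\pi,s+2\pi]$, and that $Q\times Q\subset D$ for every observation interval $Q$.

\begin{lem}\label{geo}
For any subfamily $\mathcal Q$ of the observation intervals, the rectangles $I\times J\subset D$ with $I,J\in\mathcal Q$ have total area at most $2\sum_{Q\in\mathcal Q}|Q|^2$. Moreover $r^2/2\le|D|\le2r^2$ and $\int_0^1\ell=2|D|$.
\end{lem}

\begin{proof}
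The pairs in which one interval contains the other contribute at most $\sum_{\mathcal Q}|Q|^2$. Each interval belongs to at most two of the remaining pairs, and $|I||J|\le(|I|^2+|J|^2)/2$, so these contribute at most the same amount. The lower bound follows from $|D|\ge\sum|I|^2\vee\sum|J|^2$, and the last identity from Fubini's theorem.
\end{proof}

Since $w(s,x)\le K|x|^2\ell(s)$, the compensation formula now gives, for a deterministic scheme,
\begin{equation}\label{basic}
\E[V]\le Kr^2,\qquad\E[V^d-V^d(q)]\le Ke_qr^2,\qquad\E\sum_p\ell(S_p)\le4\lambda_qr^2 .
\end{equation}

For a real process $Z=\int\bar b\,ds+\int\bar\sigma\,dW+\bar\delta\star(\mu-\nu)$, let $\|Z\|_*^2$ be the essential supremum over $(\omega,s)$ of $\bar b_s^2+|\bar\sigma_s|^2+\int\bar\delta(s,z)^2\lambda(dz)$. A \emph{step kernel} is a finite linear combination $\kappa$ of indicators of rectangles in $(0,1]^2$. For such $\kappa$, the double integral $\iint\kappa\,dZ\,dZ'$ is a finite sum of products of increments. Put
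\[
R^\kappa(Z,Z')=\iint\kappa(u,v)\,dZ_u\,dZ'_v-\int_0^1\kappa(s,s)\,d[Z,Z']_s .
\]
The choice $\kappa=1_D$ gives $R$.

\begin{lem}\label{mom}
We have $\|R^\kappa(Z,Z')\|_{L^2}\le4\|\kappa\|_{L^2}\|Z\|_*\|Z'\|_*$. If $Z=\int\bar\sigma\,dW$ and $Z'=\int\bar\sigma'dW$, then also $\|R^\kappa(Z,Z')\|_{L^2}\le K\|\kappa\|_{L^2}\sup_s\|\bar\sigma_s\|_{L^4}\sup_s\|\bar\sigma'_s\|_{L^4}$.
\end{lem}

\begin{proof}
Integration by parts on each rectangle, as in \citet{HY11}, gives
\begin{equation}\label{ibp}
R^\kappa(Z,Z')=\int_0^1\Big(\int_{(0,v)}\kappa(u,v)\,dZ_u\Big)dZ'_v+\int_0^1\Big(\int_{(0,u)}\kappa(u,v)\,dZ'_v\Big)dZ_u .
\end{equation}
For predictable $h$ we have $\E(\int_0^1h\,dZ)^2\le2\|Z\|_*^2\,\E\int_0^1h^2$. Applying this twice to each term proves the first bound. For the second, use It\^o's isometry, the Cauchy--Schwarz inequality and the Burkholder--Davis--Gundy bound $\|\int h\bar\sigma\,dW\|_{L^4}^2\le K\int h_u^2\|\bar\sigma_u\|^2_{L^4}du$ for deterministic $h$.
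\end{proof}

Let $\sigma^1,\sigma^2$ be the rows of $\sigma$. Let $A$ be the symmetric operator of finite rank on $L^2([0,1];\R^2)$ with kernel
\[
\tfrac12\big(1_D(u,v)\,(\sigma^1_u)^\top\sigma_v^2+1_D(v,u)\,(\sigma^2_u)^\top\sigma^1_v\big).
\]
Given $\f$, $R(C')$ is the double Wiener integral of this kernel. Hence $R(C')=\sum_k\theta_k(U_k^2-1)$, where the $\theta_k$ are the eigenvalues of $A$ and the $U_k$ are independent standard normal. Squaring the kernel shows that $2\tr A^2=V^c$. Bounds on the operator norm like the following ones appear in \citet[Lemmas 4.1 and 4.2]{DjY}.

\begin{lem}\label{spec}
We have $V^c\ge\uc^2r^2/2$ and $\uc\,\pi/2\le\|A\|\le K\pi\sup_s|\sigma_s|^2$.
\end{lem}

\begin{proof}
The upper bound is Schur's test, since the kernel vanishes for $|u-v|>2\pi$. Let $Q$ be an observation interval, $f=\sigma^11_Q$ and $g=\sigma^21_Q$. As $Q\times Q\subset D$, the compression of $A$ to $L^2(Q;\R^2)$ is $(f\otimes g+g\otimes f)/2$. Its eigenvalues are $(\langle f,g\rangle\pm\|f\|\|g\|)/2$ and zero. So its norm is at least $\uc|Q|/2$, and its squared Hilbert--Schmidt norm is at least $\uc^2|Q|^2/2$. Take the longest $Q$ for the bound on $\|A\|$, and sum over either partition for the bound on $V^c$.
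\end{proof}

We use three known facts on a finite sum $G=\sum_k\big(\theta_k(U_k^2-1)+g_kU_k\big)$ with variance $s^2>0$:
\begin{align}
\sup_x\PP(|G-x|\le\eps)&\le K(\eps/s)^{1/2},\label{CW}\\
\E[G^8]&\le Ks^8,\label{hyper}\\
d_{TV}\big(G,N(0,s^2)\big)&\le6s^{-2}\Big(\sum_k\theta_k^4+\sum_k\theta_k^2g_k^2\Big)^{1/2}.\label{stein}
\end{align}
The first is the inequality of \citet{CW} for degree two, and the second is hypercontractivity. The third follows from the bound $d_{TV}\le2s^{-2}\E|s^2-\langle DG,-DL^{-1}G\rangle|$ in \citet[Theorem 5.1.3]{NP}, written in the usual Malliavin notation. Here the inner product equals $\sum_k(2\theta_kU_k+g_k)(\theta_kU_k+g_k)$, with mean $s^2$ and variance $\sum_k(8\theta_k^4+9\theta_k^2g_k^2)$.

For laws on $\R$, let $\mathcal W$ be the quadratic Wasserstein distance. Let $d_{BL}\le2\wedge\mathcal W$ be the distance defined by $1$-Lipschitz test functions bounded by $1$. Let $\Lambda_n$ be the $\f$-conditional law of $Y_n/r_n$. If $\uc>0$, smoothing of indicators, \eqref{CW} and Lemma \ref{spec} show that every law $\Gamma$ satisfies
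\begin{equation}\label{smooth}
\sup_x\big|\Gamma((-\infty,x])-\Lambda_n((-\infty,x])\big|\le\eps^{-1}d_{BL}(\Gamma,\Lambda_n)+K(\eps/\uc)^{1/2},\qquad0<\eps\le1 .
\end{equation}

\section{Proof of Theorem \ref{main}}\label{appB}

Suppose that a bounded function of the scheme tends to zero along every deterministic sequence with vanishing mesh. Then its supremum over all schemes with mesh at most $\eps$ tends to zero with $\eps$. So it also tends to zero in $L^1$ along random schemes with $\pi_n\toop0$. By Fubini's theorem it therefore suffices to prove (i) and (ii) for deterministic schemes, and we take $\f=\f^0$ until we come to (iii). Tightness follows from Lemma \ref{mom} and \eqref{basic}.

Fix $q$, an integer $p_0$ and a partition $0=t_0<\dots<t_{k_0}=1$, none of which depends on $n$. Write $W^{a,k}=\int1_{(t_k,t_{k+1}]}dW^{(a)}$. Let $\zeta_n(W)$ be the vector of all the variables
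\[
r_n^{-1}R_n(W^{a,k},W^{a',k'}),\qquad r_n^{-1}W^{(a)}\big(O_l(S_p)\cap(0,S_p]\big),\qquad r_n^{-1}W^{(a)}\big(O_l(S_p)\cap(S_p,1]\big),
\]
with $a,a',l\in\{1,2\}$, $k,k'<k_0$ and $p\le p_0$. Coordinates with $S_p>1$ are set to zero. This is a function of $(W,\mu)$, and $\zeta_n(W')$ denotes the same function of $(W',\mu)$. Both are bounded in $L^2$ by Lemma \ref{mom} and \eqref{basic}. The proof has two parts, which are the following propositions.

\begin{prop}\label{red}
For every $\eta>0$ one can choose $q$, $p_0$, the partition and an $\f$-measurable vector $\xi$, which takes finitely many values and does not depend on $n$, such that
\[
\limsup_n\PP\Big(\big|R_n(X)/r_n-\xi^\top\zeta_n(W)\big|+\mathcal W(\Lambda_n,\Lambda_n')>\eta\Big)\le\eta,
\]
where $\Lambda'_n$ is the $\f$-conditional law of $\xi^\top\zeta_n(W')$.
\end{prop}

\begin{prop}\label{mix}
For every integrable $\f$-measurable $\Psi$ and every bounded Lipschitz function $f$,
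\[
\E[\Psi f(\zeta_n(W))\,|\,\mu]-\E[\Psi\,|\,\mu]\;\E[f(\zeta_n(W))\,|\,\mu]\longrightarrow0\quad\text{in }L^1 .
\]
\end{prop}

The variance $V_n^d/r_n^2$ may oscillate with the positions of the jumps in the grids. Conditioning on the whole of $\mu$ in Proposition \ref{mix} is what allows us to do without (B3).

\begin{proof}[Proof of Proposition \ref{red}]\hfill

\noindent$\bullet$ \emph{Small jumps.} By bilinearity and Lemma \ref{mom}, $\|R(X)-R(X-M(q))\|_{L^2}\le Kre_q^{1/2}$. By \eqref{basic}, replacing $V^d$ by $V^d(q)$ in $Y$ causes an error with the same bound. We fix a large $q$ and write $B,N$ for $B(q),N(q)$. With probability tending to one the $S_p\le1$ are more than $4\pi$ apart, and we argue on this event. There $R(N)=0$.

\smallskip\noindent$\bullet$ \emph{Drift.} We have $|R(B)|\le K_qr^2$. The terms which pair $B$ with $N$ are at most $K_q\sum_p\ell(S_p)=O_\PP(r^2)$. Next, $R(B^{(1)},C^{(2)})/r$ is the value at the first component of $b^q$ of the linear map
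\[
h\longmapsto r^{-1}\int_0^1h_s\,C^{(2)}(O_2(s))\,ds .
\]
By the Cauchy--Schwarz inequality these maps from $L^2(\PP\otimes ds)$ to $L^1(\PP)$ are bounded uniformly in $n$. If $h_s=\Psi g(s)$ with a bounded variable $\Psi$ and a bounded deterministic $g$, the value is $r^{-1}\Psi\int_0^1(\int_{O_1(v)}g)\,dC_v^{(2)}$. Its second moment is at most $Kr^{-2}\int\ell^2\le K\pi$. Such $h$ span a dense subspace, so $R(B^{(1)},C^{(2)})=o_\PP(r)$. The same holds with the components exchanged. Thus
\begin{equation}\label{lead}
R(X-M(q))=R(C)+L(C)+o_\PP(r),
\end{equation}
where $L(C)=\sum_p\big(\Delta X^{(1)}_{S_p}\,C^{(2)}(O_2(S_p))+\Delta X^{(2)}_{S_p}\,C^{(1)}(O_1(S_p))\big)$.

\smallskip\noindent$\bullet$ \emph{Separation of the two terms.} We cut out neighbourhoods of the jumps, an idea from \citet{JP98}. Let $T=\bigcup_p[S_p-2\pi,S_p+2\pi]\cap(0,1]$ and $C''=\int1_{T^c}dC'$. Lemma \ref{mom}, applied conditionally on $\f$, gives
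\[
\E\big[(R(C')-R(C''))^2\big]\le K\,\E\int_T\ell(s)\,ds\le K\lambda_q\pi r^2=o(r^2).
\]
Given $\f$, the variable $L(C')$ is centred normal with variance $V^d(q)$. It depends only on the increments of $W'$ in $T$, so it is independent of $R(C'')$. Hence the $\f$-conditional laws of $R(C')+\sqrt{V^d(q)}\,U$ and of $R(C')+L(C')$ are at $\mathcal W$-distance $o_\PP(r)$. It remains to approximate $R(C)+L(C)$ in probability, and $R(C')+L(C')$ in conditional mean square, with the same coefficients.

\smallskip\noindent$\bullet$ \emph{Volatility in the quadratic term.} The map $s\mapsto\sigma_s$ is c\`adl\`ag with values in $L^4$. For $\eps>0$ there is thus a deterministic partition with $\|\sigma_s-\sigma_{t_k}\|_{L^4}\le\eps$ on $[t_k,t_{k+1})$. By bilinearity and the second bound of Lemma \ref{mom},
\[
\Big\|R(C)-\sum_{a,a',k,k'}\sigma^{1a}_{t_k}\sigma^{2a'}_{t_{k'}}R(W^{a,k},W^{a',k'})\Big\|_{L^2}\le K\eps r .
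\]
The same holds for $C'$ and $W'$.

\smallskip\noindent$\bullet$ \emph{Volatility at the jumps.} Fix $l$ and write $O_l(s)=(s^-,s^+]$. We claim that on $\{S_p\le1\}$, with $S=S_p$,
\begin{equation}\label{freeze}
C(O_l(S))=\sigma_{S-}(W_S-W_{S^-})+\sigma_S(W_{S^+}-W_S)+o_\PP(r),
\end{equation}
where $\sigma_{S-}$ is the left limit of $\sigma$ at $S$. The endpoint $S^+$ is $\f_S$-measurable. So the error on $(S,S^+]$ has $\f_S$-conditional second moment at most
\[
\ell(S)\,\E\Big[\sup_{S\le u\le S+2\pi}|\sigma_u-\sigma_S|^2\,\Big|\,\f_S\Big]=o_\PP(r^2),
\]
by right-continuity and \eqref{basic}. For the left part let $\tilde\sigma_s$ be the value of $\sigma$ at the time $s^-$. The process $Z_s=C_s-C_{s^-}-\tilde\sigma_s(W_s-W_{s^-})$ is adapted and left-continuous. Let $\eps_n(s)^2$ be the supremum of $\E|\sigma_u-\sigma_v|^2$ over $u,v\in[(s-2\pi)\vee0,s)$. It is bounded and tends to zero for each $s>0$. By the compensation formula,
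\[
\E\sum_p|Z_{S_p}|=\lambda_q\int_0^1\E|Z_s|\,ds\le\lambda_q\int_0^1\ell^{1/2}\eps_n\le2\lambda_qr\Big(\int_0^1\eps_n^2\Big)^{1/2}=o(r).
\]
As $\tilde\sigma_S\to\sigma_{S-}$ and $W_S-W_{S^-}=O_\PP(r)$, this proves \eqref{freeze}. For $C'$ and $W'$, the $\f$-conditional second moment of the error in \eqref{freeze} is $\ell(S)\cdot o(1)$ pathwise, because $\sigma$ is c\`adl\`ag.

\smallskip
Finally choose $p_0$ such that $\PP(S_{p_0+1}\le1)$ is small. We have obtained both approximations with a bounded coefficient vector that does not depend on $n$. Its entries are products of two entries of $\sigma$, or of a jump and an entry of $\sigma$ or of its left limit. Since $\zeta_n$ is bounded in $L^2$, we may round this vector to a fine finite grid.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mix}]
We may replace $\Psi$ by $\E[\Psi|W,\mu]$. The expression is linear in $\Psi$, with $L^1$-norm at most $2\|f\|_\infty\E|\Psi|$. By density it suffices to take $\Psi=\Psi_0\exp(\int h^\top dW-\frac12\int|h|^2)$, where $\Psi_0$ is a bounded function of $\mu$ and $h$ is deterministic and bounded with compact support. The Cameron--Martin formula turns the expression into
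\[
\Psi_0\,\E\Big[f\Big(\zeta_n\Big(W+\int_0^\cdot h\Big)\Big)-f(\zeta_n(W))\,\Big|\,\mu\Big].
\]
The shift changes a quadratic coordinate of $\zeta_n$ by two Wiener integrals of variance at most $Kr^{-2}\int\ell^2\le K\pi$ and by a constant of size at most $K|D|/r\le Kr$. It changes a linear coordinate by at most $K\ell(S_p)/r$, which has mean at most $K_qr$. All these quantities tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\Omega_0\in\f$ and $\eta>0$, and take $\xi$ from Proposition \ref{red}. Let $\mathcal H$ be generated by $\mu$, $\xi$ and $\Omega_0$. On $\{\xi=x\}$, the law $\Lambda_n'$ is the conditional law of $x^\top\zeta_n(W)$ given $\mu$. In particular $\Lambda_n'$ is $\mathcal H$-measurable. Apply Proposition \ref{mix} to the indicators of the finitely many atoms generated by $\xi$ and $\Omega_0$, and sum over the atoms. For every bounded Lipschitz $f$ this gives
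\[
\E[f(\xi^\top\zeta_n(W))\,|\,\mathcal H]-\int f\,d\Lambda'_n\longrightarrow0\quad\text{in }L^1 .
\]
On a compact interval, the test functions of $d_{BL}$ have finite nets in the supremum norm. As $\xi^\top\zeta_n$ is bounded in $L^2$, the convergence persists after taking the supremum over these test functions. Let $\Gamma_n$ be the $\mathcal H$-conditional law of $R_n(X)/r_n$. With Proposition \ref{red} we arrive at
\begin{equation}\label{core}
\limsup_n\E\big[d_{BL}(\Gamma_n,\Lambda_n)\big]\le6\eta .
\end{equation}

(i) The standard deviation of $\Lambda_n$ is $\sqrt{V_n}/r_n$. It differs by at most $\mathcal W(\Lambda_n,\Lambda_n')$ from the $\mathcal H$-measurable standard deviation $s_n$ of $\Lambda_n'$. For $\Psi=1_{\Omega_0}$ we may therefore replace $\sqrt{V_n}/r_n$ by $s_n$ in both terms, at an asymptotic cost of at most $6\eta$. What remains is $\E[1_{\Omega_0}\int f(x,s_n)(\Gamma_n-\Lambda_n)(dx)]$, which \eqref{core} bounds uniformly in $f$. Since $\eta$ is arbitrary, (i) holds for indicators, and hence for bounded $\Psi$.

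(ii) Let $G_n$ be the distribution function of $\Gamma_n$, and let $k_n=\sup_x|G_n(x)-F_n(r_nx)|$. By \eqref{smooth} and \eqref{core},
\[
\limsup_n\E[k_n]\le6\eta/\eps+\E\big[1\wedge K(\eps/\uc)^{1/2}\big].
\]
This is as small as we wish if we choose first $\eps$ and then $\eta$. Let $U'$ be an independent uniform variable and $x=R_n(X)/r_n$. Then $G_n(x-)+U'(G_n(x)-G_n(x-))$ is uniform and independent of $\mathcal H$, hence of $\Omega_0$. As $F_n$ is continuous, this variable differs from $F_n(R_n(X))$ by at most $k_n$. This proves the stable convergence. Exactness of the rate follows from (i) and the bound $\PP(|Y_n|\le2\eps r_n|\f)\le K(\eps/\uc)^{1/2}$.

(iii) The schemes may now be random. By \eqref{stein} and Lemma \ref{spec},
\[
\sup_x\big|F_n(x\sqrt{V_n})-\Phi(x)\big|\le6\|A\|/\sqrt{V_n}\le K\pi_n/(\uc\,r_n).
\]
If $\pi_n/r_n\toop0$, then (ii) shows that $\Phi(R_n(X)/\sqrt{V_n})$ converges stably to an independent uniform variable, as required.

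Conversely, suppose that $R_n(X)/\sqrt{V_n}$ is asymptotically standard normal. Since $\sqrt{V_n}/r_n\ge\uc/\sqrt2$, part (i) shows that $Y_n/\sqrt{V_n}$ is as well. By \eqref{hyper} its fourth moment tends to $3$. That moment equals $3+48\,\E[\tr A^4/V_n^2]$, so $\|A\|/\sqrt{V_n}\toop0$. Now $\|A\|\ge\uc\pi_n/2$ and $\sqrt{V_n}/r_n$ is tight, whence $\pi_n/r_n\toop0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Comparing characteristic functions factor by factor gives
\[
\big|\E[e^{ita_nY_n}|\f]-e^{-t^2a_n^2V_n/2}\big|\le K|t|^3a_n^3\sum_k|\theta_k|^3\le K|t|^3(a_n\pi_n)(a_nr_n)^2\toop0 .
\]
The sequence $a_nr_n$ is tight and $\f^1$-measurable. So Theorem \ref{main}(i) yields
\[
\E[\Psi e^{ita_nR_n(X)}]-\E[\Psi e^{-t^2a_n^2V_n/2}]\to0
\]
for all $t$ and all bounded $\f^0$-measurable $\Psi$. Both $a_nR_n(X)$ and $a_n^2V_n$ are tight. The claim follows from the continuity theorems for Fourier and Laplace transforms.
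\end{proof}

\begin{proof}[Proof of \eqref{heavy}]
Let $a_n=n^{1-1/\alpha}$. Call an observation interval $Q$ long if $a_n|Q|>\eps$, and short otherwise. Wald's identity and $\PP(\tau_l>x)\le Kx^{-\alpha}$ give
\begin{equation}\label{wald}
\E\sum_{Q\text{ short}}a_n^2|Q|^2\le K\eps^{2-\alpha},\qquad\E\sum_{Q\text{ long}}a_n|Q|\le K\eps^{1-\alpha}.
\end{equation}
Hence $a_nr_n$ is tight, and by Theorem \ref{main}(i) it suffices to study $a_nY_n$.

For independent copies $\tau_{l,i}$ of $\tau_l$, the points $(i/n,\tau_{l,i}n^{-1/\alpha})$ converge in law to a Poisson process with intensity $p_l\alpha y^{-\alpha-1}dt\,dy$ \citep[Proposition 3.21]{Res}. By the law of large numbers, the points $(\inf Q,a_n|Q|)$ therefore converge to the points $(t_k,y_k)$. In particular the number of long intervals is tight. With probability tending to one they are disjoint and at distance more than $3\pi$ from all $S_p$.

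For $s$ at that distance from all long intervals, $O_1(s)$ and $O_2(s)$ consist of short intervals. By Lemma \ref{geo}, the integral of $\ell$ over such $s$ is at most $4\sum_{\text{short}}|Q|^2$. Since $\eps$ is arbitrary, \eqref{wald} gives $a_n^2V^d(q)\toop0$, and then \eqref{basic} gives $a_n^2V^d\toop0$.

If the long intervals are disjoint, the area of $D\setminus\bigcup_{Q\text{ long}}Q\times Q$ is at most
\[
2\sum_{Q\text{ short}}|Q|^2+2\eps a_n^{-1}\sum_{Q\text{ long}}|Q| .
\]
By Lemma \ref{mom} and \eqref{wald}, $a_nR(C')$ thus differs on this event from
\[
a_n\sum_{Q\text{ long}}\Big(C'^{(1)}(Q)\,C'^{(2)}(Q)-\int_Qc_s^{12}ds\Big)
\]
by a term with second moment at most $K\eps^{2-\alpha}$. The $t_k$ are almost surely continuity points of $c$. So, given $\f^0$, the last display converges in law to the sum over $y_k>\eps$ in \eqref{heavy}. These sums converge in $L^2$-distance as $\eps\to0$, because their terms are centred and $\int_0^1y^{1-\alpha}dy<\infty$.
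\end{proof}

\section{Proof of Theorem \ref{feas}}\label{appC}

As in Appendix \ref{appB} it suffices to treat deterministic schemes, and this also gives the uniformity.

\begin{prop}\label{est}
We have $\sup_s|\hat c_s-c_s|\toop0$ and $(\hat V^d)^{1/2}-(V^d)^{1/2}=o_\PP(r)$.
\end{prop}

\begin{proof}\hfill

\noindent$\bullet$ \emph{Volatility.} Each entry of $\Xi_k$ is a double integral of the indicator of a set of area at most $2r^2\le4\pi$. On the diagonal, this indicator agrees with $1_{E_k}$ outside a set of length $2\pi$. Lemma \ref{mom} gives $\E|\Xi_k-[X,X](E_k)|\le K\sqrt\pi$, where $[X,X]$ is the covariation matrix. Hence
\[
\E\max_km^2\big|\Xi_k-[X,X](E_k)\big|\le Km^4\sqrt\pi\to0 .
\]
Call $k$ bad if $(\gamma^2\star\mu)(E_k)>\eps/m^2$. These events are independent, and their common probability $p_m$ is at most $\lambda_q/m^2+e_q/\eps$ for every $q$. So $p_m\to0$. The probability that some group has at least $m/2$ bad blocks is at most $m2^mp_m^{m/2}\to0$. If $k$ is not bad, then for all $s$ in its group each entry of $m^2[X,X](E_k)-c_s$ is at most $\eps+\sup_{|u-v|\le1/m}|c_u-c_v|$ in modulus. A median lies in every interval that contains more than half of the values, and taking the positive semidefinite part is a contraction. This proves the first claim.

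\smallskip\noindent$\bullet$ \emph{Jumps.} Fix $q$, write $u=u_n$, and let $Z$ be the first component of $X-N(q)$. It is continuous at each $S_p$. Put $\vartheta_I=|Z(I)|1_{\{|Z(I)|>u\}}$. With probability tending to one, every $I$ with $N(q)^{(1)}(I)\ne0$ satisfies $|X^{(1)}(I)|>u$. Then, for all $I$,
\[
\big|X^{(1)}(I)1_{\{|X^{(1)}(I)|>u\}}-N(q)^{(1)}(I)\big|\le\vartheta_I+|Z(I)|1_{\{S_p\in I\text{ for some }p\}} .
\]
The last term contributes $\sum_po(1)\ell(S_p)^{1/2}=o_\PP(r)$ to the norm of $\hat\Theta-\Theta(N(q))$ in $L^2([0,1])$.

For $\vartheta_I$ we use the inequality $(x+y)^21_{\{|x+y|>u\}}\le4x^2+16y^4/u^2$. Here $x$ is the increment of $M(q)^{(1)}$ and $y$ that of $B(q)^{(1)}+C^{(1)}$. With $\eps_{n,q}=4e_q+K_q\pi/u^2$ we get
\[
\E[\vartheta_I^2|\f_{\inf I}]\le\eps_{n,q}|I|,\qquad\E[\vartheta_I|\f_{\inf I}]\le\eps_{n,q}|I|/u .
\]
Successive conditioning gives $\E(\sum_{I\subset O_1(s)}\vartheta_I)^2\le\eps_{n,q}\ell(s)+\eps_{n,q}^2\ell(s)^2/u^2$. Integrate over $s$, use $\ell\le K\pi$ and $\pi/u^2\to0$, and treat the second component alike. It follows that
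\[
\lim_{q\to\infty}\limsup_n\PP\big(\|\hat\Theta-\Theta(N(q))\|_{L^2([0,1])}>\eps r\big)=0\quad\text{for all }\eps>0 .
\]
If the $S_p$ are more than $4\pi$ apart, then $\|c^{1/2}\Theta(N(q))\|^2=V^d(q)$ and $\|\Theta(N(q))\|^2\le K\sum_p\ell(S_p)$. Since $\hat V^d=\|\hat c^{1/2}\hat\Theta\|^2$, the second claim follows from the triangle inequality, the first claim and \eqref{basic}.
\end{proof}

The conditional law of $R(C')$ does not change if $\sigma$ is replaced by $c^{1/2}$. So Proposition \ref{est} and Lemma \ref{mom}, applied conditionally on $\f$, show that the laws $\hat F_n$ and $F_n$ are at $\mathcal W$-distance $o_\PP(r_n)$. Lemma \ref{spec} then gives $\hat V_n/V_n\toop1$, and \eqref{smooth} gives $\sup_x|\hat F_n(x)-F_n(x)|\toop0$. By Theorem \ref{main}(ii), $\hat F_n(R_n(X))$ is asymptotically uniform, which is the statement on coverage. By Chebyshev's inequality the interval has length at most $2(2\hat V_n/\alpha)^{1/2}$.\qed

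\section{Proof of Theorem \ref{BE}}\label{appD}

In this section constants depend only on $K_0$ and $\beta$, and in part (ii) also on $K_1$. We have $X=X_0+B+C+M$ with $B=\int b\,ds$ and $M=\delta\star(\mu-\nu)$. The variance $V$ is a function of $\mu$, and $V\ge V^c\ge r^2/K$. H\"older's inequality and $\sum|I|+\sum|J|=2$ give $r\le2\varrho$. In particular we may assume $r\le1$.

We use the refresh times of \citet{BHLS}: $T_0=0$, and $T_k$ is the first time by which both components have been observed after $T_{k-1}$. The block $(T_{k-1},T_k]$ lies in an observation interval ending at $T_k$, and every observation interval meets at most two blocks. So for $(u,v)\in D$ the indices of the blocks of $u$ and $v$ differ by at most two. Let $d(s)$ be the total length of the blocks whose index differs by at most four from that of the block of $s$. Then $\ell\le2d$, and $\int d^{j-1}\le9^j(\sum|I|^j+\sum|J|^j)$ for $j=2,4$. Together with the Cauchy--Schwarz inequality this gives
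\begin{equation}\label{band}
\int_0^1d^3\le Kr^4\varrho^2,\qquad\int_0^1d^2\le Kr^3\varrho .
\end{equation}

\begin{prop}\label{tv}
The total variation distance between the laws of $R(X)/\sqrt V$ and $U+R(M)/\sqrt V$ is at most $K\varrho$.
\end{prop}

\begin{proof}
Let $Z=B+M$ and $g_s=\sigma_s^\top\Theta(Z)_s$. Then $R(X)=G+R(Z)$ with $G=R(C)+\int g^\top dW$. Given $\mu$, the variable $G$ is of the form treated in \eqref{stein}. Its variance is $V^c+\|g\|^2$, and $\sum\theta_k^2g_k^2=\|Ag\|^2$. The total variation distance between $N(0,s^2)$ and $N(0,t^2)$ is at most $2|s^2-t^2|/t^2$ \citep[Proposition 3.6.1]{NP}. Hence the distance between the conditional law of $G$ and $N(0,V)$ is at most
\begin{equation}\label{three}
Kr^{-2}\Big((\tr A^4)^{1/2}+\|Ag\|+\big|\|g\|^2-V^d\big|\Big).
\end{equation}
We show that each of the three terms in the bracket has second moment at most $K\int d^3$.

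In the fourfold integral which represents $\tr A^4$, the integrand is bounded. It vanishes unless all variables lie within four blocks of the first. So $\tr A^4\le K\int d^3$.

If the kernel of $A$ does not vanish at $(s,v)$, then $\E|g_v|^2\le K\ell(v)\le Kd(s)$. These $v$ form a set of length at most $d(s)$. So $\E|(Ag)(s)|^2\le Kd(s)^3$.

Finally,
\[
\|g\|^2=\sum_{i,j=1}^2\iint\kappa_{ij}\,dZ^{(i)}dZ^{(j)},\qquad\kappa_{ij}(u,v)=\int_{O_{3-i}(u)\cap O_{3-j}(v)}c_s^{3-i,3-j}\,ds,
\]
and $V^d=\sum_{i,j}\int\kappa_{ij}(s,s)\,d[Z^{(i)},Z^{(j)}]_s$. The $\kappa_{ij}$ are step kernels. The function $\kappa_{ij}(u,\cdot)$ is bounded by $Kd(u)$ and vanishes outside a set of length $d(u)$. Lemma \ref{mom} gives $\E(\|g\|^2-V^d)^2\le K\int d^3$.

By \eqref{band}, the mean of \eqref{three} is thus at most $K\varrho$. This proves the claim with $R(Z)$ in place of $R(M)$. The difference $R(Z)-R(M)$ consists of $R(B)$, which is at most $Kr^2$, and of two integrals with respect to $M$ whose deterministic integrands are at most $K\ell$. Its $L^1$-norm is at most $Kr^2+K(r^3\varrho)^{1/2}\le Kr\varrho$. It remains to use $d_{TV}(N(x,1),N(y,1))\le|x-y|$.
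\end{proof}

\begin{prop}\label{jj}
We have
\[
\E\min\big(R(M)^2/V,\ |R(M)|/\sqrt V\big)\le K\psi_\beta(r)\qquad\text{and}\qquad\big|\E\big[R(M)/\sqrt V\big]\big|\le K\varrho .
\]
\end{prop}

\begin{proof}
By \eqref{ibp}, $R(M)$ is the double Wiener--It\^o integral $\mathrm I_2(h)$, with respect to $\mu-\nu$, of
\[
h\big((u,z),(v,z')\big)=1_D(u,v)\,\delta^{(1)}(u,z)\,\delta^{(2)}(v,z').
\]
Recall that $\E[\mathrm I_2(h)^2]\le2\|h\|^2_{L^2}$ and $\E|\mathrm I_2(h)|\le4\|h\|_{L^1}$. For $0<y\le1$,
\[
\bar\lambda(y):=(\lambda\otimes\lambda)\big(\gamma(z)\gamma(z')>y\big)\le K_0y^{-\beta}\int_{\{\gamma>y\}}\gamma^\beta d\lambda\le Ky^{-\beta}\log(e/y).
\]
Split $h=h'+h''$, where $h'$ is the restriction of $h$ to $\{\gamma(z)\gamma(z')\le r\}$. As $|D|\le2r^2$,
\[
\frac{\E[\mathrm I_2(h')^2]}{r^2}\le K\int_0^ry\bar\lambda(y)\,dy\le K\psi_\beta(r),\qquad
\frac{\E|\mathrm I_2(h'')|}{r}\le Kr\Big(r\bar\lambda(r)+\int_r^1\bar\lambda\Big)\le K\psi_\beta(r).
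\]
The first claim follows from $V\ge r^2/K$ and $\min((x+y)^2,|x+y|)\le4(x^2+|y|)$.

For the second claim we use the chaos expansion of \citet{LP}. For a square integrable function $G$ of $\mu$ it gives
\[
\E[\mathrm I_2(h)G]=\iint h(x,x')\,\E[\nabla^2_{x,x'}G]\,\nu(dx)\,\nu(dx'),
\]
where $\nabla^2_{x,x'}$ is the second difference obtained by adding atoms at $x$ and $x'$ to $\mu$. Take $G=V^{-1/2}$. An atom at $(u,z)$ increases $V$ by a deterministic amount $a\in[0,K\gamma(z)^2\ell(u)]$. Let $a'$ be the amount for $(v,z')$. Then
\[
0\le\nabla^2V^{-1/2}=\frac34\int_0^a\int_0^{a'}(V+s+t)^{-5/2}dt\,ds\le12\,V^{-3/2}\sqrt{aa'} .
\]
Here we used $(V+s+t)^2\ge(V+s)(V+t)$ and $\int_0^a(V+s)^{-5/4}ds\le4V^{-1/4}\min(1,a/V)\le4V^{-3/4}\sqrt a$. Therefore
\[
\big|\E[R(M)/\sqrt V]\big|\le Kr^{-3}\Big(\int\gamma^2d\lambda\Big)^2\iint_D\sqrt{\ell(u)\ell(v)}\,du\,dv\le Kr^{-3}\int_0^1\ell^2\le K\varrho,
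\]
by \eqref{band}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{BE}]
(i) By Proposition \ref{tv} it suffices to bound $\E[\Phi(x-R(M)/\sqrt V)]-\Phi(x)$. This is done by Proposition \ref{jj} and the inequality $|\Phi(x-y)-\Phi(x)+y\Phi'(x)|\le K\min(y^2,|y|)$.

(ii) The model satisfies Assumption \ref{det}. The function $f(x)=e^{-x^2/2}$ has total variation $2$, and $\E f(U+y)=2^{-1/2}e^{-y^2/4}$. So Proposition \ref{tv} and $\varrho\le K_1r$ give
\begin{equation}\label{low}
2\mathcal K_n\ge\E f(U)-\E f\big(R(X)/\sqrt V\big)\ge2^{-1/2}\,\E\big[1-e^{-R(M)^2/(4V)}\big]-Kr .
\end{equation}

Let $D_0$ be the set of $(u,v)\in D$ with $\ell(u)\vee\ell(v)\le K_2r^2$. By \eqref{band}, $|D\setminus D_0|\le\int\ell^2/(K_2r^2)\le Kr^2/K_2$. We fix $K_2$ so large that $|D_0|\ge r^2/4$. Let $\mathcal N$ count the pairs formed by a jump $x$ of $M^{(1)}$ at a time $u$ and a jump $y$ of $M^{(2)}$ at a time $v$ such that $(u,v)\in D_0$ and $|xy|>r$. Then
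\[
\E[\mathcal N]=4|D_0|\int_r^1t^{-1-\beta}\log(1/t)\,dt,
\]
which lies between two constant multiples of $\psi_\beta(r)$ for small $r$.

Both jumps of such a pair exceed $r$ in modulus. So the expected number of partners of any given jump is at most $K_2r^2\cdot Kr^{-\beta}$. We compute moments with the Mecke formula, which expresses the mean of a sum over distinct Poisson points as an integral over added atoms. Sorting two pairs by the number of jumps they share, we find for small $r$
\[
\E[\mathcal N^2]\le\E[\mathcal N]\big(1+Kr^{2-\beta}+\E[\mathcal N]\big)\le2\,\E[\mathcal N].
\]
Adding the two jumps of a pair raises $V$ by at most $2K_2r^2$. Hence, for a constant $K_3$,
\[
\E[\mathcal NV]\le\E[\mathcal N]\,(\E[V]+2K_2r^2)\le K_3r^2\,\E[\mathcal N].
\]
It follows that $\E[\mathcal N1_{\{V\le2K_3r^2\}}]\ge\E[\mathcal N]/2$, and the Cauchy--Schwarz inequality yields
\[
\PP(\mathcal N\ge1,\ V\le2K_3r^2)\ge\E[\mathcal N]/8 .
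\]

There are no co-jumps, so this event depends only on the times and moduli of the jumps of the two components. Given these, the signs of the jumps are independent and symmetric. On the event, select one of the counted pairs, and condition also on all signs except its own two, $\epsilon$ and $\epsilon'$. Since $R(M)=H(M)$ is bilinear,
\[
R(M)=z_0+z_1\epsilon+z_2\epsilon'+|xy|\epsilon\epsilon'
\]
with fixed $z_0,z_1,z_2$. The average of $\epsilon\epsilon'R(M)$ over the four sign patterns is $|xy|>r$. So $|R(M)|>r$ for at least one pattern. Consequently
\[
\PP\big(|R(M)|>r,\ V\le2K_3r^2\big)\ge\E[\mathcal N]/32,
\]
and the last expectation in \eqref{low} is at least $\psi_\beta(r)/K$. Since $r=o(\psi_\beta(r))$ as $r\to0$, the proof is complete.
\end{proof}

\end{document}
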